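# Normalized Gradients Suffice in the Convex Regime: Almost Optimal Complexity, Batch Sizes and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized SGD is provably slower than the best first-order methods on smooth convex problems. We ask whether normalization destroys information that these methods need. We consider all methods that observe only normalized mini-batch gradients, with no access to gradient norms or function values. Let $\kappa=LR_0^2/\varepsilon$ and $S=(\sigma R_0/\varepsilon)^{\frac{\alpha}{\alpha-1}}$, where the noise has a bounded central moment of order $\alpha\in(1,2]$. The known high-probability guarantee for Normalized SGD is $\tilde{\mathcal O}(\kappa(1+S))$ oracle calls. We construct a method that needs only $\kappa^{o(1)}(\sqrt\kappa+S)\ln(1/\delta)$ calls, in any dimension and with predetermined batch sizes. Up to the subpolynomial factor, this is the optimal complexity of unrestricted stochastic first-order methods. For $\alpha<2$, the factor multiplying $S$ can be made polylogarithmic. We also identify what normalization does cost. Every method in the class must use a batch of size $\Omega(S)$, however many queries it makes. As a result, with a constant batch size the optimal complexity is $\sqrt\kappa\,(1+S)$, up to a subpolynomial factor.

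## 1 Introduction

Many optimizers for large-scale learning discard the magnitude of the update and keep only its direction. Muon (Jordan et al., 2024) is a prominent example, and Normalized SGD is the simplest one. Normalization also protects against heavy-tailed noise. On non-convex problems, mini-batch Normalized SGD attains the optimal oracle complexity under such noise, up to logarithms (Hübler et al., 2024).

The convex case looks different. In the notation of the abstract, accelerated stochastic methods need $\tilde{\mathcal O}(\sqrt\kappa+S)$ stochastic gradients (Lan, 2012; Sadiev et al., 2023). For Normalized SGD with a constant step, Chezhegov and Gorbunov (2026) prove the upper bound $\tilde{\mathcal O}(\kappa(1+S))$. They show that it is tight for non-decreasing batch sizes, and that every predetermined batch schedule needs $\Omega(\kappa+\sqrt\kappa\,S)$ calls. Averaging the normalized gradients, which they call outer momentum, does not improve their upper bound.

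These results concern particular update rules. There is also a reason to suspect the normalized gradients themselves. A small batch gives a reliable direction where the gradient is large, and can give a consistently wrong one where it is small. Normalization removes the quantity that distinguishes the two cases, so it may seem that every step must pay for a batch of size $S$. This leads to our question:

> *If only normalized mini-batch gradients are observed, but they may be used in any way, must the deterministic and stochastic complexities multiply?*

**Our contribution.** They need not. We give a method that sees only normalized mini-batch gradients and returns an $\varepsilon$-solution with probability at least $1-\delta$ after

$$
\exp\Big(\mathcal O\big(\sqrt{\ln\kappa\,\ln\ln\kappa}\big)\Big)\left(\sqrt{\frac{LR_0^2}{\varepsilon}}+\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}\right)\ln\frac1\delta
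$$

oracle calls. Under bounded variance this is $\varepsilon^{-2-o(1)}$, compared with the upper bound $\tilde{\mathcal O}(\varepsilon^{-3})$ and the lower bound $\Omega(\varepsilon^{-5/2})$ for Normalized SGD. For $\alpha<2$, we reduce the stochastic term to $\tilde{\mathcal O}(S)$. The guarantees hold for the returned point, so no best iterate has to be identified.

We then prove two negative results for the whole class. Some batch must have size $\Omega(S)$, and the two complexities do multiply if the batch size is constant. Table 1 collects the bounds.

## 2 Preliminaries

**Notation.** All norms are Euclidean. We write $\mathbb B(v,r)$ for the closed ball with center $v$ and radius $r$, and $\Pi_P$ for the projection onto $P$. We set $0/\|0\|=0$. Constants in $\mathcal O$ and $\Omega$ may depend on $\alpha$, and $\tilde{\mathcal O}$ also hides polylogarithmic factors. Ties in linear minimization are broken by least norm.

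**Problem Setup.** We minimize $f(x)=\mathbb E_\xi[f(x,\xi)]$ over $\mathbb R^d$. We assume that there is a minimizer $x^*$ with $\|x_0-x^*\|\le R_0$, and we call $x$ an $\varepsilon$-solution if $f(x)-f(x^*)\le\varepsilon$.

**Assumptions.** We use the setting of Chezhegov and Gorbunov (2026).

**Assumption 1.** *The function $f$ is convex.*

**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 3.** *Oracle calls use independent samples. For some $\alpha\in(1,2]$ and all $x$,*

$$
\mathbb E_\xi[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .
$$

The parameters $L,R_0,\sigma,\alpha$ are known. Throughout, we write

$$
q=\frac{\alpha}{\alpha-1}\ge2,\qquad \kappa=\frac{LR_0^2}{\varepsilon},\qquad S=\Big(\frac{\sigma R_0}{\varepsilon}\Big)^q,
$$

and assume $\kappa\ge16$ and $\delta\in(0,1/2)$.

**Definition 1.** *A **direction-only method** accesses the problem only through queries $(x,B)$, which may depend on earlier answers. A query costs $B$ oracle calls and returns $g/\|g\|$, where $g=\frac1B\sum_{i=1}^B\nabla f(x,\xi^i)$. The oracle complexity of the method is its worst-case total cost.*

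Normalized SGD is direction-only, with or without outer momentum. Clipping and momentum applied before normalization use magnitudes, so they lie outside this class.

## 3 Related Works

**Normalized methods in the convex case.** The analysis of normalized gradient descent goes back at least to Nesterov (1984), and Takezawa and Gorbunov (2026) study its last iterate. Hazan et al. (2015) analyze the mini-batch method and show that it needs large batches. Levy (2017) adapts the batch size using gradient norms. Cutkosky and Mehta (2020) and Kovalev (2025) average raw gradients before normalizing them. These three approaches are not direction-only. To our knowledge, the best previous dimension-free guarantee for a direction-only method under Assumptions 1–3 is that of Chezhegov and Gorbunov (2026).

**Optimization from exact directions.** Gradient directions also arise when only comparisons of function values are available (Scheinberg and Xiong, 2026). In that setting, Richtárik and Mahran (2026) obtain acceleration from a normalized version of Nemirovski's subspace method. Acceleration without gradient norms is therefore known in the absence of noise. Our contribution concerns the stochastic term: by Corollary 1 below, supplying a method with batches of one fixed size cannot give a complexity below $\sqrt\kappa\,S$.

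**Ball oracles and localization.** Our method builds on several existing ideas. The relation $T\approx(D/r)^{2/3}$ between the number of steps, the domain radius and the trust radius is that of ball-oracle acceleration (Carmon et al., 2020), which rests on Monteiro and Svaiter (2013). Asi et al. (2021) give stochastic implementations. These schemes use gradient magnitudes or Lagrange multipliers, which we cannot observe. We use a search along a segment instead, in the spirit of Nesterov et al. (2021). Our shrinking balls are a constrained analogue of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The confidence amplification is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

## 4 Main Results

We first describe the method for directions with deterministic errors. We then obtain such directions from mini-batches.

### 4.1 Deterministic case

**Definition 2.** *A vector $u$ is an **$a$-direction at $x$** if $\|cu-\nabla f(x)\|\le a$ for some $c\ge0$.*

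The scalar $c$ is never revealed. If $\|\nabla f(x)\|\le a$, then every vector is an $a$-direction, and the method receives no warning that this has happened.

The method has $J$ levels. It is specified by a *schedule*, which is a list of numbers $t_1,\dots,t_J\ge1$ with $t_1\cdots t_J=\sqrt\kappa$. We set

$$
\ell=80+\lceil4\log_2\kappa\rceil,\qquad \Lambda=320\ell^2,\qquad T_j=\lceil\Lambda^2t_j\rceil,\qquad M_j=T_1\cdots T_j,\qquad M_0=1,
$$

$$
\eta_j=\frac{\varepsilon}{R_0}\cdot\frac{\sqrt{M_{j-1}}}{\Lambda^{j-1}}\quad(1\le j\le J+1),\qquad\quad a_j=\frac{\eta_j}{16T_j}\quad(1\le j\le J).
$$

Level $j$ minimizes $f$ over a set of radius $D$ to accuracy $\eta_jD$. It consists of the following two procedures.

---

**Algorithm 1** $\mathrm{Solve}_j(P,z_0,D)$

**Input:** a compact convex set $P\subseteq\mathbb B(z_0,D)$ with $z_0\in P$.

1. Set $T=T_j$, $r=5\ell D/T^{3/2}$, $\gamma=D/\sqrt T$ and $y_0=z_0$.
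2. For $k=0,\dots,T-1$:
   - Set $s=z_k-y_k$, $v^-=y_k$, $v^+=z_k$ and $(x^\pm,e^\pm)=\mathrm{Step}_j(P,v^\pm,r)$.
   - **(a)** If $\langle e^-,s\rangle\ge0$, overwrite $(v^+,x^+,e^+)$ with $(v^-,x^-,e^-)$ and set $e_k=e^-$.
   - **(b)** Otherwise, if $\langle e^+,s\rangle\le0$, overwrite $(v^-,x^-,e^-)$ with $(v^+,x^+,e^+)$ and set $e_k=e^+$.
   - **(c)** Otherwise, bisect $\ell$ times. Each time, compute $v=(v^-+v^+)/2$ and $(x,e)=\mathrm{Step}_j(P,v,r)$. The triple $(v,x,e)$ replaces the minus triple if $\langle e,s\rangle\le0$, and the plus triple otherwise. At the end, let $e_k$ be the convex combination of $e^-$ and $e^+$ that is orthogonal to $s$.
   - Set $y_{k+1}=x^-$ and $z_{k+1}=\Pi_P(z_k-\gamma e_k)$.
3. Return $y_T$.

---

**Algorithm 2** $\mathrm{Step}_j(P,v,r)$

1. Set $K=P\cap\mathbb B(v,r)$.
2. If $j=J$, request an $a_J$-direction $u'$ at $v$ and set $x=\arg\min_{w\in K}\langle u',w\rangle$.
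3. If $j<J$, set $w_0=v$ and $r_i=2^{-i}r$. Compute
$$w_{i+1}=\mathrm{Solve}_{j+1}\big(K\cap\mathbb B(w_i,r_i),\,w_i,\,r_i\big),\qquad i=0,\dots,\ell-1,$$
and set $x=w_\ell$.
4. Request an $a_j$-direction $u$ at $x$ and set $p=\arg\min_{w\in K}\langle u,w\rangle$.
5. Return $x$ and $e=(v-p)/r$.

---

The output of the method is $\hat x=\mathrm{Solve}_1(\mathbb B(x_0,R_0),x_0,R_0)$. If $\mathbb B(v,r)\subseteq P$ and $\|u\|=1$, then $e=u$. The sequence $z_k$ thus follows normalized gradients, evaluated at points prepared by the next level.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every schedule and all answers consistent with Definition 2, the point $\hat x$ is an $\varepsilon$-solution. The method requests at most $M_j\Lambda^j$ directions at level $j$.*

**Key proof highlights.** An inaccurate direction is misleading when the gradient is small. We therefore use inaccurate directions only to *search for a point where the gradient is small*, relative to the constraints. For this task, a gradient below the error level already means success. One accurate direction is then requested at the point found.

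Two arguments make this work without magnitudes. Lemma 3 turns accuracy in function value into a small linearized gap by shrinking the ball. This replaces quadratic regularization, which is unavailable because we cannot add a known vector to a gradient of unknown length. Lemma 5 then eliminates the unknown Lagrange multipliers by applying one inequality at two different points.

Ignoring logarithms, level $j$ creates $T_j$ subproblems. In each of them, the tolerance $\eta$ is larger by a factor $\sqrt{T_j}$, and the ratio $LD/\eta$ is smaller by a factor $T_j^2$. The second fact gives the accelerated rate. The first reduces the batch size associated with the tolerance by a factor $T_j^{q/2}\ge T_j$, which pays for the number of subproblems. The proof is in Appendix B. □

### 4.2 Stochastic case

Let $Q=\sum_{j=1}^JM_j\Lambda^j$ and $n=\lceil8\ln(Q/\delta)\rceil$. We answer each request as follows.

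---

**Algorithm 3** An $a$-direction at $x$

1. Make the query $(x,B)$ with $B=\max\{1,\lceil(48\sigma/a)^q\rceil\}$ a total of $n$ times. Call the answers $u_1,\dots,u_n$.
2. For each $i$, find the smallest closed ball centered at $u_i$ that contains more than half of the answers.
3. Return the first $u_i$ whose ball has the least radius.

---

Algorithms 1–3 together form a direction-only method.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Take $J=\lceil\sqrt{\ell/\ln\ell}\,\rceil$ and $t_j=\kappa^{1/(2J)}$. Then $\hat x$ is an $\varepsilon$-solution with probability at least $1-\delta$, and*

$$
\#\text{oracle calls}\le\Psi\,(\sqrt\kappa+S)\ln\frac1\delta,\qquad \Psi=\exp\big(C\sqrt{\ln\kappa\,\ln\ln\kappa}\big),
$$

*where $C$ depends only on $\alpha$. The method makes at most $\Psi\sqrt\kappa\ln(1/\delta)$ queries, each with batch size at most $\Psi(1+S)$.*

If $\alpha<2$, the saving in batch size strictly exceeds the growth in the number of subproblems. An increasing schedule exploits this.

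**Theorem 3.** *Suppose that Assumptions 1–3 hold with $\alpha<2$, and take the schedule (10) of Appendix C. Then $\hat x$ is an $\varepsilon$-solution with probability at least $1-\delta$, and*

$$
\#\text{oracle calls}\le\Big(\sqrt\kappa\,\exp\big(C(\ln\ln\kappa)^2\big)+S\,(\ln\kappa)^C\Big)\ln\frac1\delta,
$$

*where $C$ depends only on $\alpha$. For fixed $L,R_0,\sigma>0$ and $\varepsilon\to0$, this is $\tilde{\mathcal O}\big((\sigma R_0/\varepsilon)^{\frac{\alpha}{\alpha-1}}\big)$.*

**Remark 1.** *If cases (a) and (b) of Algorithm 1 are padded with $\ell$ unused calls of $\mathrm{Step}_j$, the whole sequence of batch sizes is fixed in advance. The bounds above already count these calls.*

**Remark 2.** *These are results on oracle complexity, and the constants are too large for practical use. Between queries, the method performs projections and linear minimizations over intersections of at most $2J$ known balls.*

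### 4.3 Negative results

Chezhegov and Gorbunov (2026, Theorem 6) show that Normalized SGD with outer momentum and a constant batch needs $B=\Omega(S)$. Their two-point noise drives the iterates away from the solution. We modify it so that the answers carry no information about the objective. The conclusion then extends to every method.

**Theorem 4 (Lower bound on the largest batch).** *Let $1\le B_{\max}\le S/(4\cdot18^q)$. Consider any direction-only method, possibly randomized, that makes finitely many queries with batch sizes at most $B_{\max}$. In every dimension, there is a problem satisfying Assumptions 1–3 on which it returns an $\varepsilon$-solution with probability at most $1/2$.*

We call a method *deterministic* if its queries and output are functions of the preceding answers. Algorithms 1–3 form such a method.

**Corollary 1 (Lower bounds on oracle complexity).** *Let $\kappa\ge C_0$ and $d\ge C_0\sqrt\kappa$, where $C_0$ is a sufficiently large absolute constant. Suppose that a deterministic direction-only method returns an $\varepsilon$-solution with probability at least $1-\delta$ on every problem satisfying Assumptions 1–3. Then:*

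1. *its oracle complexity is $\Omega(\sqrt\kappa+S)$;*
2. *if it uses one fixed batch size, its oracle complexity is $\Omega(\sqrt\kappa\,(1+S))$.*

*Both bounds are attained up to the factor $\Psi^2\ln(1/\delta)$.*

**Table 1.** Oracle complexity for fixed $\delta<1/2$. The first two rows are due to Chezhegov and Gorbunov (2026) and assume a constant step. "Any method" refers to the class in Corollary 1.

| Method | Type | Oracle complexity | Batch sizes |
|---|---|---|---|
| Normalized SGD | Upper bound | $\tilde{\mathcal O}(\kappa(1+S))$ | Constant |
| Normalized SGD | Lower bound | $\Omega(\kappa+\sqrt\kappa\,S)$ | Predetermined |
| Algorithms 1–3 | Upper bound | $\kappa^{o(1)}(\sqrt\kappa+S)$ | Predetermined |
| Algorithms 1–3, $\alpha<2$ | Upper bound | $\kappa^{1/2+o(1)}+\tilde{\mathcal O}(S)$ | Predetermined |
| Any method | Lower bound | $\Omega(\sqrt\kappa+S)$ | Adaptive |
| Algorithms 1–3 | Upper bound | $\kappa^{1/2+o(1)}(1+S)$ | Constant |
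| Any method | Lower bound | $\Omega(\sqrt\kappa\,(1+S))$ | Constant |

## 5 Conclusion

Normalized mini-batch gradients retain enough information to solve smooth convex problems at the optimal rate, up to a subpolynomial factor. The polynomial gap of Normalized SGD therefore comes from its update rule. What normalization forces on every method is the use of some large batches, and near-optimal complexity requires mixing them with small ones.

It remains open whether the overhead can be made polylogarithmic for $\alpha=2$, and whether a single-loop method can achieve it. Our proofs also use convexity in full, whereas star-convexity suffices for the upper bounds of Chezhegov and Gorbunov (2026).

## A Auxiliary facts and results

Let $X=\mathbb B(x_0,R_0)$. Since $\|\nabla f(x)\|\le L\|x-x^*\|$, the function $f$ is $2LR_0$-Lipschitz on $X$. Define

$$
D_1=R_0,\qquad D_{j+1}=\frac{5\ell D_j}{T_j^{3/2}}.
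$$

**Lemma 1.** *Under Assumption 3, the mean $g$ of $B$ stochastic gradients at $x$ satisfies $\mathbb E\|g-\nabla f(x)\|\le2\sigma B^{-1/q}$.*

*Proof.* Martingale differences $Y_i\in\mathbb R^d$ satisfy $\mathbb E\|\sum_iY_i\|^\alpha\le2\sum_i\mathbb E\|Y_i\|^\alpha$ for $\alpha\in(1,2]$ (Hübler et al., 2024, Lemma 10). Apply this to the $B$ noise vectors and use Jensen's inequality. □

**Lemma 2 (Parameters).** *For every schedule:*

1. *$\varepsilon/R_0=\eta_1\le\dots\le\eta_{J+1}$ and $R_0=D_1\ge\dots\ge D_{J+1}$;*
2. *$2^\ell\ge32\kappa T_j^{3/2}$ for all $j\le J$;*
3. *$LD_{J+1}\le\eta_{J+1}$.*

*Proof.* Item 1 follows from $T_j\ge\Lambda^2$ and $\eta_{j+1}=\eta_j\sqrt{T_j}/\Lambda$.

For item 2, the bound $T_j\le2\Lambda^2\sqrt\kappa$ gives $32\kappa T_j^{3/2}\le2^{32}\kappa^2\ell^6$. We have $2^{\ell/2}\ge2^{40}\kappa^2$ by definition, and $2^{\ell/2}\ge\ell^6$ because $\ell\ge80$.

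For item 3, note that $LD_1/\eta_1=\kappa=\prod_jt_j^2$ and

$$
\frac{LD_{j+1}}{\eta_{j+1}}=\frac{5\ell\Lambda}{T_j^2}\cdot\frac{LD_j}{\eta_j}\le\frac1{t_j^2}\cdot\frac{LD_j}{\eta_j}.\qquad\square
$$

## B Deterministic Case

A call $\mathrm{Solve}_j(P,z_0,D)$ is *admissible* if $P\subseteq X\cap\mathbb B(z_0,D)$ is compact and convex, $z_0\in P$, and $0<D\le D_j$. We prove the following statement by downward induction on $j$.

> $(\mathrm H_j)$ Every admissible call of $\mathrm{Solve}_j$ returns a point $y\in P$ with $f(y)-\min_Pf\le\eta_jD$.

For the rest of this appendix, fix an admissible call at level $j$, and assume that either $j=J$ or $(\mathrm H_{j+1})$ holds. Let $T$ and $r$ be as in Algorithm 1, so that $r\le D_{j+1}$. Put $\tau=\eta_jD/(4T)$. The definitions give

$$
8\ell\,\eta_{j+1}\,r=2a_jD=\tau/2. \tag{1}
$$

### B.1 Analysis of Algorithm 2

**Lemma 3 (Localization).** *For $v\in P$, the point $x$ computed by $\mathrm{Step}_j(P,v,r)$ lies in $K=P\cap\mathbb B(v,r)$ and satisfies*

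$$
\langle\nabla f(x),x-w\rangle\le\tau/2\qquad\text{for all }w\in K.
$$

*Proof.* Write $\eta=\eta_{j+1}$. By (1), it suffices to bound the inner product by $8\ell\eta r$.

*Case $j=J$.* For some $c\ge0$, we have $\|cu'-\nabla f(x)\|\le a_J+Lr$. This is at most $2\eta$ by Lemma 2. Since $\langle u',x-w\rangle\le0$ and $\|x-w\|\le2r$, the inner product is at most $4\eta r$.

*Case $j<J$.* The calls of $\mathrm{Solve}_{j+1}$ are admissible, and all $w_i$ lie in $K$. We claim that, for $1\le i\le\ell$,

$$
f(w_i)\le f(w)+\eta r_{i-1}+2(i-1)\eta\|w-w_i\|\qquad\text{for all }w\in K. \tag{2}
$$

Since $r_{i-1}=2r_i$, inequality (2) implies

$$
f(w)\ge f(w_i)-2i\eta r_i\qquad\text{for all }w\in K_i:=K\cap\mathbb B(w_i,r_i). \tag{3}
$$

For $i=1$, inequality (2) is $(\mathrm H_{j+1})$, because $K\subseteq\mathbb B(w_0,r_0)$.

Suppose that (2) holds for some $i<\ell$. Take $w\in K\setminus K_i$, and let $w'$ be the point of the segment $[w_i,w]$ at distance $r_i$ from $w_i$. Convexity and (3) give

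$$
\frac{f(w)-f(w')}{\|w-w_i\|-r_i}\ge\frac{f(w')-f(w_i)}{r_i}\ge-2i\eta .
$$

Also $\|w-w_i\|-r_i\le\|w-w_{i+1}\|$, because $w_{i+1}\in K_i$. Hence

$$
f(w)\ge\min_{K_i}f-2i\eta\|w-w_{i+1}\|.
$$

This inequality is trivially true for $w\in K_i$ as well. By $(\mathrm H_{j+1})$, we have $f(w_{i+1})\le\min_{K_i}f+\eta r_i$. This proves (2) for $i+1$.

Now let $x=w_\ell$, take $w\in K$, and put $w'=x+\frac{r_\ell}{2r}(w-x)$. Then $w'\in K_\ell$. By (3) and smoothness,

$$
-2\ell\eta r_\ell\le f(w')-f(x)\le\frac{r_\ell}{2r}\langle\nabla f(x),w-x\rangle+\frac{Lr_\ell^2}{2}.
$$

Therefore $\langle\nabla f(x),x-w\rangle\le(4\ell\eta+Lr_\ell)\,r$. Finally, Lemma 2 gives $Lr_\ell\le LR_0/\kappa=\varepsilon/R_0\le\eta$. □

**Lemma 4 (A lower model with unknown slope).** *For $v\in P$, the output $(x,e)$ of $\mathrm{Step}_j(P,v,r)$ satisfies $\|e\|\le1$. Moreover, there is $G\ge0$ such that*

$$
f(w)\ge f(x)-\tau+G\big(r+\langle e,w-v\rangle\big)\qquad\text{for all }w\in P. \tag{4}
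$$

*Proof.* The norm bound holds because $p\in K$.

The point $p$ minimizes $\langle u,w\rangle$ over $w\in P$ subject to $\|w-v\|^2\le r^2$, and $v\in P$ is strictly feasible. By the Lagrange multiplier theorem, there is $\lambda\ge0$ with $\lambda(\|p-v\|-r)=0$ and

$$
\langle u+\lambda(p-v),w-p\rangle\ge0\qquad\text{for all }w\in P.
$$

Substituting $p=v-re$ and using $\lambda\|e\|^2=\lambda$, we get

$$
\langle u,w-p\rangle\ge\lambda r\big(r+\langle e,w-v\rangle\big).
$$

Choose $c\ge0$ with $\|cu-\nabla f(x)\|\le a_j$. Convexity, Lemma 3 and $\|w-p\|\le2D$ give

$$
f(w)-f(x)\ge\langle\nabla f(x),p-x\rangle+\langle\nabla f(x),w-p\rangle\ge-\frac\tau2-2a_jD+c\langle u,w-p\rangle .
$$

By (1), this proves (4) with $G=c\lambda r$. □

### B.2 Analysis of Algorithm 1

The points $y_k$, $z_k$ and all bisection points lie in $P$. Let $w^*$ minimize $f$ over $P$, and put $F_k=f(y_k)-f(w^*)$. The next lemma shows that a small decrease of $F_k$ forces a large value of $\langle e_k,z_k-w^*\rangle$.

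**Lemma 5 (Descent lemma).** *For every $k<T$, we have $F_{k+1}\le F_k+\tau$. If $F_{k+1}>2\tau$, then*

$$
\rho_k:=\frac{F_k}{F_{k+1}-2\tau}>1\qquad\text{and}\qquad\langle e_k,z_k-w^*\rangle\ge\frac{r}{2(\rho_k-1)}.
$$

*Proof.* Consider the triples $(v^\pm,x^\pm,e^\pm)$ at the end of iteration $k$, and let $G^\pm$ be their slopes from Lemma 4. Write $e_k=(1-b)e^-+be^+$ with $b\in[0,1]$.

**Part 1: the segment search.** We claim that

$$
\langle e^-,y_k-v^-\rangle\ge0,\qquad\langle e_k,y_k-v^-\rangle\ge0,\qquad\langle e_k,z_k-v^-\rangle\ge0. \tag{5}
$$

Each case of Algorithm 1 gives this directly:

- In case (a), $v^-=y_k$, $e_k=e^-$ and $\langle e_k,s\rangle\ge0$.
- In case (b), $v^-=z_k$, $e_k=e^-$ and $\langle e_k,s\rangle\le0$.
- In case (c), $v^-\in[y_k,z_k]$, and the bisection preserves $\langle e^-,s\rangle\le0<\langle e^+,s\rangle$. Thus $e_k$ is well defined and $\langle e_k,s\rangle=0$.

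Apply (4) to the minus triple at $w=y_k$. By (5), we obtain $F_{k+1}\le F_k+\tau$.

**Part 2: comparing the two endpoints.** Let $\Delta=\|v^+-v^-\|$. In all three cases, $\Delta\le2^{1-\ell}D$. By Lemma 2, $\Delta\le D/(16\kappa T^{3/2})$, and therefore

$$
\Delta\le r/2,\qquad 2LR_0\Delta\le\tau/2. \tag{6}
$$

Since $\|x^+-v^-\|\le r+\Delta$, the segment $[v^-,x^+]$ contains a point $w\in P\cap\mathbb B(v^-,r)$ with $\|w-x^+\|\le\Delta$. Lemma 3 and convexity give $f(x^-)\le f(w)+\tau/2$. The Lipschitz bound and (6) then give $f(x^-)\le f(x^+)+\tau$.

Set $m=f(x^-)-2\tau$. Then $m\le f(x^\pm)-\tau$. By (4) and (6), for both signs,

$$
f(w)-m\ge G^\pm\Big(\frac r2+\langle e^\pm,w-v^-\rangle\Big)\qquad\text{for all }w\in P. \tag{7}
$$

**Part 3: eliminating the slopes.** Suppose that $F_{k+1}>2\tau$, that is, $m>f(w^*)$. The left side of (7) is negative at $w=w^*$, so both slopes $G^\pm$ are positive. Put $h=(1-b)/G^-+b/G^+>0$. Divide the two inequalities (7) by $G^\pm$ and average them with weights $1-b$ and $b$. This gives

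$$
h\,(f(w)-m)\ge\frac r2+\langle e_k,w-v^-\rangle\qquad\text{for all }w\in P.
$$

Taking $w=y_k$ and $w=w^*$, and using (5), we obtain

$$
h\,(f(y_k)-m)\ge\frac r2,\qquad\langle e_k,z_k-w^*\rangle\ge h\,(m-f(w^*)).
$$

The first inequality shows that $f(y_k)>m$, which means $\rho_k>1$. Together they yield

$$
\langle e_k,z_k-w^*\rangle\ge\frac r2\cdot\frac{m-f(w^*)}{f(y_k)-m}=\frac{r}{2(\rho_k-1)}.\qquad\square
$$

**Proof of Theorem 1.** To prove $(\mathrm H_j)$, suppose for a contradiction that $F_T>\eta_jD=4T\tau$. By Lemma 5, $F_k>3T\tau$ for every $k\le T$. The second part of that lemma therefore applies at every iteration.

Since $F_0\le2LR_0D$ and $\eta_j\ge\varepsilon/R_0$, we have $F_0/F_T\le2\kappa$. Hence

$$
\sum_{k=0}^{T-1}\ln\rho_k=\ln\frac{F_0}{F_T}+\sum_{k=1}^{T}\ln\Big(1+\frac{2\tau}{F_k-2\tau}\Big)\le\ln(2\kappa)+\frac{2T}{3T-2}\le\ell .
$$

The function $\theta\mapsto1/(\exp(\theta)-1)$ is convex and decreasing on $(0,\infty)$. Also $\exp(\ell/T)-1\le2\ell/T$, because $T\ge\ell$. By Lemma 5 and Jensen's inequality,

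$$
\sum_{k=0}^{T-1}\langle e_k,z_k-w^*\rangle\ge\frac r2\cdot\frac{T}{\exp(\ell/T)-1}\ge\frac{rT^2}{4\ell}=\frac54D\sqrt T. \tag{8}
$$

On the other hand, the projection is nonexpansive and $\|e_k\|\le1$, so

$$
\|z_{k+1}-w^*\|^2\le\|z_k-w^*\|^2-2\gamma\langle e_k,z_k-w^*\rangle+\gamma^2.
$$

Summing over $k$ bounds the left side of (8) by $D^2/(2\gamma)+\gamma T/2=D\sqrt T$. This contradiction proves $(\mathrm H_j)$ and completes the induction. The statement $(\mathrm H_1)$, with $P=X$ and $D=R_0$, shows that $\hat x$ is an $\varepsilon$-solution.

It remains to count the requests. Each call of $\mathrm{Solve}_j$ makes at most $(\ell+2)T_j$ calls of $\mathrm{Step}_j$. Each of these requests at most two $a_j$-directions and makes at most $\ell$ calls of $\mathrm{Solve}_{j+1}$. Level $j$ therefore makes at most $2M_j(\ell(\ell+2))^j\le M_j\Lambda^j$ requests. □

The method remains well defined, and this count remains valid, even if some answers violate Definition 2.

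## C Stochastic Case

**Lemma 6.** *Under Assumption 3, Algorithm 3 returns an $a$-direction at $x$ with probability at least $1-\exp(-n/8)$. The same holds with any larger batch size.*

*Proof.* Write $\bar g=\nabla f(x)$. If $\bar g=0$, take $c=0$ in Definition 2. Assume from now on that $\bar g\ne0$.

Call a batch *good* if its mean $g$ satisfies $\|g-\bar g\|\le a/6$. By Lemma 1 and Markov's inequality, a batch is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches are good with probability at least $1-\exp(-n/8)$. Assume that this event occurs.

For a good batch,

$$
\Big\|\frac g{\|g\|}-\frac{\bar g}{\|\bar g\|}\Big\|\le\frac{2\|g-\bar g\|}{\|\bar g\|}\le\zeta:=\frac{a}{3\|\bar g\|}.
$$

The ball of a good answer thus has radius at most $2\zeta$, and so does the ball of the selected answer $u$. The selected ball contains a good answer, because two majorities intersect. Hence $\big\|u-\bar g/\|\bar g\|\big\|\le3\zeta$, and Definition 2 holds with $c=\|\bar g\|$. □

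**Lemma 7.** *Under Assumptions 1–3 and for every schedule, $\hat x$ is an $\varepsilon$-solution with probability at least $1-\delta$. The method makes at most $nQ$ queries, where $Q\le2\sqrt\kappa\,(2\Lambda^3)^J$, and*

$$
\#\text{oracle calls}\le nQ+nS\sum_{j=1}^J\frac{(T_j\Lambda^j)^{q+1}}{M_{j-1}^{(q-2)/2}}. \tag{9}
$$

*Proof.* There are at most $Q$ requests, and each uses fresh samples. By Lemma 6, each fails with conditional probability at most $\delta/Q$. A union bound and Theorem 1 give the first claim.

The terms $M_j\Lambda^j$ at least double with $j$, and $T_j\le2\Lambda^2t_j$. Thus $Q\le2M_J\Lambda^J\le2\sqrt\kappa\,(2\Lambda^3)^J$.

Since $\Lambda\ge768$, the batch size at level $j$ satisfies

$$
B_j\le1+\Big(\frac{768\,T_j\sigma}{\eta_j}\Big)^q\le1+S\,\frac{(T_j\Lambda^j)^q}{M_{j-1}^{q/2}}.
$$

Level $j$ makes at most $nM_{j-1}T_j\Lambda^j$ queries. Multiplying by $B_j$ and summing over $j$ gives (9). □

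**Proof of Theorem 2.** For the stated schedule, both $J\ln(2\Lambda^3)$ and

$$
\ln(T_j\Lambda^j)\le\ln(2\Lambda^2)+\frac{\ell}{J}+J\ln\Lambda
$$

are $\mathcal O(\sqrt{\ell\ln\ell})$. Consequently $Q\le\sqrt\kappa\exp(\mathcal O(\sqrt{\ell\ln\ell}))$ and $n=\mathcal O(\ell\ln(1/\delta))$. Since $q\ge2$, every denominator in (9) is at least $1$. All three bounds now follow from Lemma 7, the bound on $B_j$, and $\ell=\mathcal O(\ln\kappa)$. □

**Proof of Theorem 3.** Here $q>2$. Put $\nu=\frac{q-2}{4(q+1)}>0$ and $\pi_0=1$, and define

$$
t_j=\min\Big\{\Lambda^{1/\nu}\pi_{j-1}^{\nu},\ \frac{\sqrt\kappa}{\pi_{j-1}}\Big\},\qquad\pi_j=\pi_{j-1}t_j. \tag{10}
$$

Let $J$ be the first index with $\pi_J=\sqrt\kappa$.

For $j<J$, we have $\pi_j=\Lambda^{1/\nu}\pi_{j-1}^{1+\nu}$. It follows that $(1+\nu)^{j-1}\le\ln\pi_j\le\ell$ for these $j$, so $J=\mathcal O(\ln\ell)$. By Lemma 7, $Q\le\sqrt\kappa\exp(\mathcal O(\ln^2\ell))$ and $n=\mathcal O(\ell\ln(1/\delta))$.

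The same recursion gives $\Lambda^{j-1}\le\pi_{j-1}^\nu$ for all $j\le J$. Therefore

$$
T_j\Lambda^j\le2\Lambda^{j+2}t_j\le2\Lambda^{3+1/\nu}\pi_{j-1}^{2\nu}.
$$

We have $2\nu(q+1)=(q-2)/2$ and $M_{j-1}\ge\pi_{j-1}$. Each term of the sum in (9) is thus at most $(2\Lambda^{3+1/\nu})^{q+1}=\ell^{\mathcal O(1)}$. Substituting these bounds into (9) proves the theorem. □

## D Negative Results and Lower Bounds

**Proof of Theorem 4.** It suffices to treat $d=1$ and $x_0=0$. In higher dimensions, we let the objective and the noise involve only the first coordinate.

**Part 1: functions.** Let $\mu=2\varepsilon/R_0$, and define

$$
H(t)=\begin{cases}Lt^2/2,&|t|\le\mu/L,\\ \mu|t|-\mu^2/(2L),&|t|>\mu/L,\end{cases}\qquad f_\pm(x)=H(x\mp R_0).
$$

Both functions satisfy Assumptions 1 and 2. Their minimizers are $\pm R_0$, and $|f_\pm'|\le\mu$. Since $H(R_0)=2\varepsilon(1-1/\kappa)>\varepsilon$, the $\varepsilon$-solutions of $f_+$ are positive and those of $f_-$ are negative.

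**Part 2: stochastic oracle.** Let $\theta=(9\mu/\sigma)^q=18^q/S$. The hypothesis reads $1\le B_{\max}\le1/(4\theta)$, so $\theta\le1/4$. For $f\in\{f_+,f_-\}$, set

$$
\nabla f(x,\xi)=\begin{cases}-\dfrac{2\mu}{1-\theta}&\text{with probability }1-\theta,\\[2ex]\dfrac{2\mu+f'(x)}{\theta}&\text{with probability }\theta.\end{cases}
$$

The mean is $f'(x)$. The two values differ from the mean by at most $5\mu$ and $4\mu/\theta$, respectively. The central moment of order $\alpha$ is therefore at most

$$
(5\mu)^\alpha+\theta^{1-\alpha}(4\mu)^\alpha\le\theta^{1-\alpha}(9\mu)^\alpha=\sigma^\alpha,
$$

and Assumption 3 holds.

**Part 3: indistinguishability.** Consider a batch of size $B\le B_{\max}$. If it contains no sample of the second kind, its sum is negative. Otherwise, its sum is at least $\mu/\theta-4\mu(B-1)>0$. The answer is thus $-1$ with probability $(1-\theta)^B$ and $+1$ otherwise.

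This law depends on neither the query point nor the objective. Hence the output of the method has the same distribution for $f_+$ and $f_-$. The two sets of $\varepsilon$-solutions are disjoint, so one of the two success probabilities is at most $1/2$. □

**Proof of Corollary 1.** We use the classical lower bound of Nemirovski and Yudin (1983). There are absolute constants $c_0,C_0>0$ with the following property. If $\kappa\ge C_0$ and $d\ge C_0\sqrt\kappa$, then every deterministic method with exact first-order information needs at least $c_0\sqrt\kappa$ queries to find an $\varepsilon$-solution, in the worst case over convex $L$-smooth functions with $\|x_0-x^*\|\le R_0$.

Exact gradients satisfy Assumption 3 for every $\sigma$, and they determine the answers in Definition 1. The method in the statement therefore makes at least $c_0\sqrt\kappa$ queries on some problem. Since $\delta<1/2$, Theorem 4 shows that it must also use a batch larger than $S/(4\cdot18^q)$ on some problem. These two facts prove item 1. If the batch size is fixed, they multiply, which proves item 2.

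Theorem 2 matches item 1. To match item 2, run the same method with the batch size $\max_jB_j\le\Psi(1+S)$ in every query. By Lemma 6, the guarantee is unchanged, and the total cost is at most $\Psi^2\sqrt\kappa\,(1+S)\ln(1/\delta)$. □
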